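# The Specialization Problem and the Cost of Finitely Many Negative Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

To specialize a definite program is to find a program in the same language that follows from it and implies all positive and no negative examples. Nienhuys-Cheng and de Wolf [NW96] proved that unfolding, clause deletion and subsumption (UDS) reach a solution whenever there is one, and asked for an efficient strategy.

We study the cost of specializing a fixed program over a finite language, with at most $b$ body atoms per clause, against $k$ negative examples of total size $n$. A solution with $O(nk^b)$ clauses always exists. An algorithm can always find one with at most $n\,2^{O(k)}(k!)^{\gamma}$ clauses, where $\gamma=(b-1)^2/b$.

Our main result is that the exponent $\gamma$ is optimal. For each $b\ge2$ there is one program on which every algorithm, however slow, outputs at least $2^{-O(k)}(k!)^{\gamma}$ clauses in the worst case. This happens on problems with $n=O(k^3)$ that have a solution with a constant number of clauses. Their positive examples are the infinitely many ground instances of one atom. With a single positive example, the same bound holds for every UDS-strategy that has a computable time bound. We also show that no general UDS-strategy runs in polynomial time. The lower bounds use a function symbol, but no complexity-theoretic assumption.

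**Keywords:** inductive logic programming, Horn clauses, program specialization, unfolding, subsumption, lower bounds.

## 1 Introduction

This article is about the cost of removing negative examples from a definite program. We are given a program $T$ that implies a set $E^+$ of positive examples, and perhaps also some members of a set $E^-$ of negative examples. We want a program $T'$, with $T\models T'$, that keeps all of $E^+$ and loses all of $E^-$. We consider the case where $E^-$ is finite, while $E^+$ may be infinite.

The following instance comes from [NW96]. Let $T$ consist of $P(0)$ and $P(s(x))\leftarrow P(x)$. Let $P(s^2(0))$ be negative, and let all other ground atoms be positive. One solution is

$$P(0),\qquad P(s(0))\leftarrow P(0),\qquad P(s^3(x))\leftarrow P(s^2(x)),\qquad P(s^3(0))\leftarrow P(s(0)).$$

The first three clauses are instances of clauses of $T$ whose heads avoid the negative example. The last one is a *bypass*: it repairs the proofs that went through the negative example. If there are many negative examples, they may be derived from one another in many ways, and we may not know which bypasses are needed.

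Specialization by unfolding and clause deletion goes back to Boström and Idestam-Almquist [BI94]. Boström [Bos95] proved a completeness result for finitely many examples with finitely many refutations. Nienhuys-Cheng and de Wolf [NW96] added subsumption steps, and showed that the resulting UDS-specialization is complete for all solvable problems. They also showed that some problems are unsolvable, and left the construction of an efficient search strategy open. Three questions remain:

- Is a problem with finitely many negative examples always solvable, and how large must a solution be?
- Can a solution be computed? A search through all UDS-specializations does not settle this, because correctness of a candidate is undecidable.
- If a few UDS-steps lead to a small solution, can such a solution be found?

The first two questions have positive answers. The answer to the third is negative, and we determine the loss. For $k$ negative examples of polynomial total size, and at most $b\geq2$ body atoms per clause, the best worst-case number of clauses that an algorithm can guarantee is

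$$(k!)^{(b-1)^2/b},$$

up to a factor $2^{O(k)}$. For two body atoms this is about $\sqrt{k!}$. Undecidability alone does not explain this cost. Programs with one body atom per clause are already computationally universal, yet each of them can be specialized in polynomial time.

The article has the following parts:

1. Section 2 gives the definitions.
2. In Section 3 we show that solutions of polynomial size exist.
3. In Section 4 we give the algorithm.
4. In Section 5 we prove the matching lower bound, for all algorithms and infinite $E^+$.
5. In Section 6 we treat time-bounded UDS-strategies and a single positive example.
6. Sections 7 and 8 discuss related work and open cases.

## 2 UDS-specialization

The language is finite and contains a constant. A *program* is a finite set of definite clauses in this language, and the order of body atoms is immaterial. We write $|T|$ for the number of clauses of $T$, and $M_T$ for its least Herbrand model. The *width* of $T$ is the largest number of body atoms in one of its clauses.

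**Definition 1** A *specialization problem* for $T$ consists of disjoint sets $E^+$ and $E^-$ of ground atoms with $E^+\subseteq M_T$. A *solution* is a program $T'$ such that $T\models T'$, $E^+\subseteq M_{T'}$ and $E^-\cap M_{T'}=\emptyset$. We call $T'$ an *exact specialization* w.r.t. $E^-$ if $T\models T'$ and $M_{T'}=M_T\setminus E^-$. $\diamond$

An exact specialization is a solution for every possible $E^+$.

**Definition 2** A *UDS-step* changes the current program in one of three ways.

- *Unfolding* selects a clause and one of its body atoms. It adds all binary resolvents upon this atom with the clauses of the current program.
- *Deletion* removes one clause.
- *Subsumption* adds a clause $C$ such that $C'\theta\subseteq C$ for some current clause $C'$ and substitution $\theta$.

A *UDS-specialization* of $T$ is a program reached from $T$ by finitely many such steps. $\diamond$

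Every UDS-specialization of $T$ follows from $T$. Conversely, if $T\models T'$ and $T'$ contains no tautologies, then $T'$ is a UDS-specialization of $T$ [NW96, Theorem 4].

**Definition 3** A *forward derivation* from $T$ is a finite or infinite sequence of ground instances of clauses of $T$, with distinct heads, in which each body atom is the head of an earlier member. It *derives* its heads. $\diamond$

The atoms derived by finite forward derivations are exactly those of $M_T$. Any finite forward derivation extends to one that derives all of $M_T$: append derivations of the members of $M_T$ in turn, skipping heads that have already occurred.

In Sections 3 and 4, $T$ is a fixed program of width at most $b$, where $b\geq1$. The set $E^-$ has $k\ge1$ members, with $n$ symbols in total. Constants in $O(\cdot)$ depend only on $T$ and the language. We put

$$\gamma=(b-1)^2/b,$$

and use freely that $k!$ and $k^k$ differ by a factor $2^{O(k)}$.

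## 3 Small solutions always exist

We first keep the negative examples out of the heads of clauses. This uses a simple case of the complementation of terms, for which see [LM87].

**Lemma 1** *From $E^-$ and a program $F$ one can compute, in polynomial time, a program $F^\circ$ with $O(n|F|)$ clauses. Each is an instance of a clause of $F$. The ground instances of $F^\circ$ are exactly those ground instances of $F$ whose heads are not in $E^-$.*

**Proof** Write atoms in prefix notation. Call a non-empty prefix $w$ of a ground atom *critical* if it is not a prefix of any negative example, but becomes one when its last symbol is removed. There are $O(n)$ critical words. No ground atom is a proper prefix of another, so a ground atom lies outside $E^-$ iff it has a critical prefix.

Complete each critical $w$ to an atom $\pi_w$ by filling the missing arguments with distinct new variables. The ground instances of $\pi_w$ are the ground atoms that begin with $w$. Let $F^\circ$ consist of all $C\sigma$, where $C\in F$ and $\sigma$ is an mgu of the head of $C$ and some $\pi_w$. Since $\pi_w$ has no repeated variables, $\sigma$ binds each variable of $C$ to a term no larger than $\pi_w$. Hence the computation takes polynomial time. $\square$

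Next we construct the bypasses.

**Definition 4** A *rule* is an instance $C\theta$ of a clause $C\in T$, together with a set of *marked* body positions, such that the marked atoms of $C\theta$ are in $E^-$. We use two kinds of rules.

- In a *top rule*, $\theta$ binds only the variables of the marked atoms of $C$.
- In an *inner rule*, the head of $C\theta$ is also in $E^-$, and $\theta$ binds only the variables of the head and the marked atoms of $C$.

An inner rule is *closed* if all its body positions are marked, and *open* otherwise. $\diamond$

A rule of either kind is determined by $C$, the marked positions, and the negative examples chosen for those positions and, in an inner rule, for the head. So there are $O(k^b)$ top rules and $O(k^{b+1})$ closed rules. There are only $O(k^{b-1})$ open rules with a given head.

**Definition 5** Let $R$ be a set of open rules. Then $cl(R)$ is the least set $X\subseteq E^-$ with the following property: if a rule is closed or belongs to $R$, and its marked atoms are in $X$, then its head is in $X$.

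Let $r$ be a top rule whose marked atoms are in $cl(R)$. Standardize $r$ and the members of $R$ apart. The clause $K(r,R)$ has the head of $r$, and its body consists of the unmarked atoms of $r$ and of all members of $R$. $\diamond$

**Lemma 2** $T\models K(r,R)$.

**Proof** Take a model of $T$ and a variable assignment that makes the body of $K(r,R)$ true. All rules are true under this assignment. By induction on the construction of $cl(R)$, all its members are true. So the whole body of $r$ is true, and hence its head. $\square$

Now fix a forward derivation of all of $M_T$. Let $J(A)$ be its member with head $A$, and write $A\prec B$ if $J(A)$ comes before $J(B)$. Mark the positions of $J(A)$ that hold negative examples. Then $J(A)$ is a ground instance of a rule $r(A)$ with the same marks. We take $r(A)$ to be an inner rule if $A\in E^-$, and a top rule otherwise.

Let $r$ be a top rule whose marked atoms are in $M_T$. Let $V(r)\subseteq E^-$ be the least set that contains these atoms and, with each $A$, the marked atoms of $r(A)$. Let $R(r)$ be the set of open rules among the $r(A)$ with $A\in V(r)$. Induction along $\prec$ gives $V(r)\subseteq cl(R(r))$. Therefore the clause

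$$K_r=K(r,R(r))$$

is defined.

For $G\in M_T\setminus E^-$, define a ground clause $J^*(G)$ with head $G$. Its body consists of the unmarked body atoms of $J(G)$ and of all $J(A)$ with $A\in V(r(G))$. Every member of $V(r(G))$ precedes $G$. Hence the body atoms of $J^*(G)$ precede $G$ and lie in $M_T\setminus E^-$. Since the rules were standardized apart, $J^*(G)$ is an instance of $K_{r(G)}$.

**Lemma 3** *Suppose $T\models F$, and every $J^*(G)$ is an instance of a clause of $F$. Then $F^\circ$ is an exact specialization.*

**Proof** We have $T\models F^\circ$, and no ground instance of $F^\circ$ has its head in $E^-$. So $M_{F^\circ}\subseteq M_T\setminus E^-$. By Lemma 1, each $J^*(G)$ is a ground instance of $F^\circ$. The other inclusion follows by induction along $\prec$. $\square$

A bypass takes few UDS-steps. The proof of this is in Appendix A.

**Proposition 1** *Let $K=K_r\sigma$, where $\sigma$ is the identity or one of the unifiers used in Lemma 1. Suppose the head of $K$ has no instance in $E^-$. Suppose also that the current program contains $T$, and that the heads of its other clauses have no instances in $E^-$. Then $K$ can be added by at most $2k+1$ unfolding and subsumption steps. These add $O(k)$ clauses of size polynomial in $n$, all with the same head as $K$.*

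**Theorem 1** *There is an exact specialization of $T$ w.r.t. $E^-$ that has $O(nk^b)$ clauses and is reached in $O(nk^{b+1})$ UDS-steps. The steps have total size polynomial in $n$. They can be computed in polynomial time from $E^-$ and a finite forward derivation that derives all of $E^-\cap M_T$.*

**Proof** Let $F$ be the set of all $K_r$, where $r$ is a top rule whose marked atoms are in $M_T$. Then $|F|=O(k^b)$, and $F^\circ$ is exact by Lemmas 2 and 3. Add the clauses of $F^\circ$ one at a time by Proposition 1, and then delete all other clauses. The construction needs only the rules $r(A)$ for $A\in E^-\cap M_T$, and these can be read off the given finite derivation. $\square$

So every specialization problem with finite $E^-$ is solvable. The language has to be finite here. With infinitely many constants, $\{P(x)\}$ has no exact specialization w.r.t. $\{P(0)\}$, because a program that implies $P(c)$ for a constant $c$ it does not mention also implies $P(0)$.

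## 4 A solution can always be computed

In general we cannot decide which negative examples are in $M_T$, so Theorem 1 does not give an algorithm. However, Lemma 3 shows that superfluous bypasses do no harm. We may therefore output every bypass that might be needed.

Listing all $K(r,R)$ in which the members of $R$ have distinct heads gives a bound of $2^{O(k)}k^{(b-1)k}$ clauses. When $R$ is large we can do better. We record only how the clauses of $T$ are connected, and forget which negative examples connect them.

**Definition 6** A *diagram* $D$ is a finite directed acyclic graph, with a root from which every node is reachable. Each node $v$ carries a clause $C_v\in T$. The edges leaving $v$, which may be parallel, are labelled by distinct body positions of $C_v$. These positions are *marked*. A node is *open* if it has an unmarked position.

Standardize the $C_v$ apart. For each edge from $v$ to $w$, equate the corresponding body atom of $C_v$ with the head of $C_w$. Suppose these equations have an mgu $\theta$. Then $K(D)$ is obtained by applying $\theta$ to the clause whose head is that of the root and whose body consists of the unmarked atoms of all nodes. $\diamond$

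We have $T\models K(D)$. Indeed, if the body of $K(D)$ is true in a model of $T$ under some assignment, then the head of every $C_v\theta$ is true, by induction from the sinks of $D$ to its root.

**Theorem 2** *There is an algorithm that, given only $E^-$, computes an exact specialization of $T$ with at most $n\,2^{O(k)}(k!)^\gamma$ clauses, in time $n^{O(1)}2^{O(k)}(k!)^\gamma$. If $b=1$, an exact specialization can be computed in time polynomial in $n$.*

**Proof** Put $h=(b-1)k/b$. The algorithm outputs $(F_1\cup F_2)^\circ$, where:

- $F_1$ consists of all defined $K(r,R)$ such that $R$ has at most $h$ members, with distinct heads.
- $F_2$ consists of all defined $K(D)$ such that $D$ has at most $k$ non-root nodes, of which more than $h$ are open.

*Correctness.* We know that $T\models F_1\cup F_2$. Let $G\in M_T\setminus E^-$ and $r=r(G)$. If $|R(r)|\le h$, then $J^*(G)$ is an instance of $K_r\in F_1$.

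Otherwise, form a diagram $D$ with root $G$ and other nodes $V(r)$. Node $A$ carries the clause of $T$ underlying $r(A)$, and each marked position has an edge to the negative example it holds. Edges descend in $\prec$, so $D$ is acyclic. It has $|R(r)|>h$ open non-root nodes. The substitutions that produce the ground clauses $J(A)$ together solve the equations of $D$. Hence $K(D)\in F_2$, and $J^*(G)$ is an instance of it. So Lemma 3 applies.

*The size of $F_1$.* We choose $r$, the set of heads of $R$, and an open rule for each head. This gives

$$|F_1|\le O(k^b)\cdot 2^k\cdot O(k^{b-1})^h\le 2^{O(k)}k^{(b-1)h}=2^{O(k)}k^{\gamma k}.$$

*The size of $F_2$.* Let $D$ have $q\le k$ non-root nodes, of which $j>h$ are open. It has at most $b(q+1)-j$ edges. Traverse $D$ depth-first, taking body positions from left to right. Exactly $q$ edges lead to a new node. The number of remaining edges is at most

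$$b+(b-1)q-j\ \le\ b+(b-1)k-h\ =\ b+\gamma k.$$

To describe $D$, record the clause at each node, and record for each position whether it is unmarked, leads to a new node, or leads to an old node. There are $2^{O(k)}$ such records. It remains to name the targets of the edges to old nodes, with at most $k$ choices each. So $|F_2|\le2^{O(k)}k^{\gamma k}$. Lemma 1 contributes a further factor $O(n)$.

*Time.* Both families can be enumerated through the descriptions just counted. The equations of a diagram have size $O(k)$, so their mgu has size $2^{O(k)}$. All other work is polynomial per clause.

*Width one.* If $b=1$, each rule has at most one marked atom, and an open rule has none. So $V(r)$ is a chain in which only the last member can have an open rule. Thus $|R(r)|\le1$, and the polynomially many $K(r,R)$ with $|R|\le1$ suffice. $\square$

## 5 Small solutions cannot always be found

The exponent $\gamma$ came from balancing two counts. We now show that no algorithm has a smaller one. Fix $b\ge2$ and put $d=b-1$.

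The idea is as follows. A fraction $d/b$ of the negative examples are the nodes of a hidden acyclic graph, and each is derived from $d$ others. The remaining negative examples list these nodes in a fixed order, which forces a bypass to commit to one graph. The graph is chosen by a computation that first looks at the output of the algorithm.

The only function symbols are $0$ and $s$, and we identify $s^i(0)$ with the number $i$.

**Definition 7** Let $\ell\ge1$ and $m=d\ell$. A *table* is a function $g=(g_1,\ldots,g_d)$ from $\{1,\ldots,m\}$ to $\{0,\ldots,m\}^d$ with the following property. There is an ordering $v_0=0,v_1,\ldots,v_m$ of $\{0,\ldots,m\}$ such that, for all $i\ge1$ and all $j$,

$$g_1(v_i)=v_{i-1}\quad\text{and}\quad g_j(v_i)\in\{v_0,\ldots,v_{i-1}\}.$$

The set of tables is denoted by $\mathcal G_\ell$. $\diamond$

The ordering is determined by $g_1$. Given the ordering, there are $i^{d-1}$ choices for $g(v_i)$. Hence

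$$|\mathcal G_\ell|=(m!)^d.$$

Let $\varphi_0,\varphi_1,\ldots$ be a standard enumeration of the partial computable functions, and let $\langle e,\ell\rangle$ be the Cantor pairing. We code tables as numbers, and order them by their codes. For $z=\langle e,\ell\rangle$ define two relations:

- $wait(z,t)$ holds iff $t\ge1$ and the computation of $\varphi_e(\ell)$ does not halt within $t$ steps.
- $edge(z,x,y_1,\ldots,y_d)$ holds iff $\varphi_e(\ell)$ is a table $g\in\mathcal G_\ell$, $1\le x\le d\ell$, and $g(x)=(y_1,\ldots,y_d)$.

Both are recursively enumerable. So there is a program $U$ of width one in which predicates $\mathit{Wait}$ and $\mathit{Edge}$ define exactly these relations (cf. [Tär77]). To obtain it, take for each relation a register machine that halts exactly on its members. Give each instruction a predicate whose arguments are the registers.

- An increment becomes $I_i(..,x,..)\leftarrow I_j(..,s(x),..)$.
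- A test with decrement becomes $I_i(..,s(x),..)\leftarrow I_j(..,x,..)$ and $I_i(..,0,..)\leftarrow I_{j'}(..,0,..)$.
- The halting instruction becomes a unit clause.

One more clause starts the machine, with $0$ in its working registers.

The program $T_b$ consists of $U$ and the following six clauses, where $P$, $\mathit{All}$ and $\mathit{Node}$ do not occur in $U$. It has width $b$.

$$
\begin{aligned}
C_1&= P(z,x,t)\leftarrow \mathit{Wait}(z,t)\\
C_2&= P(z,x,t)\leftarrow \mathit{All}(z,x)\\
C_3&= \mathit{All}(z,0)\\
C_4&= \mathit{All}(z,s^d(x))\leftarrow \mathit{All}(z,x),\mathit{Node}(z,s(x)),\ldots,\mathit{Node}(z,s^d(x))\\
C_5&= \mathit{Node}(z,0)\\
C_6&= \mathit{Node}(z,x)\leftarrow \mathit{Node}(z,y_1),\ldots,\mathit{Node}(z,y_d),\mathit{Edge}(z,x,y_1,\ldots,y_d)
\end{aligned}
$$

From now on $a=\langle e,\ell\rangle$ and $m=d\ell$. The negative examples will be the $b\ell+2$ atoms of

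$$E^-_a=\{\mathit{All}(a,di)\mid 0\le i\le\ell\}\cup\{\mathit{Node}(a,x)\mid 0\le x\le m\}.$$

An algorithm may output arbitrary consequences of $T_b$. We need to tell which table such a clause can serve, without knowing $\varphi_e(\ell)$.

**Definition 8** A *proof tree* is a finite ordered tree of ground atoms. Each node is either a leaf labelled *hypothesis*, or is labelled by a clause of $T_b$, in which case the node and its children form a ground instance of that clause. The *skeleton* of the tree is obtained by removing every subtree rooted at a $\mathit{Wait}$- or $\mathit{Edge}$-atom, and then erasing the atoms but keeping the labels. $\diamond$

Suppose $T_b\models C$, and replace the variables of $C$ by distinct new constants. The resulting head follows from $T_b$ and the resulting body atoms. So it has a proof tree whose hypotheses are among these body atoms. Take the first such tree in a fixed effective enumeration, and call its skeleton $sk(C)$. This has two properties:

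1. $sk(C)$ is computed by a search that halts whenever $T_b\models C$.
2. For every ground instance of $C$, its head has a proof tree with skeleton $sk(C)$ whose hypotheses are among its body atoms. To see this, replace the new constants by the corresponding ground terms.

We write skeletons as terms. For $g\in\mathcal G_\ell$ define

$$
\begin{aligned}
\tau_g(0)&=C_5, & \tau_g(x)&=C_6\big(\tau_g(g_1(x)),\ldots,\tau_g(g_d(x))\big),\\
\alpha_g(0)&=C_3, & \alpha_g(i+1)&=C_4\big(\alpha_g(i),\tau_g(di+1),\ldots,\tau_g(di+d)\big),
\end{aligned}
$$

where $1\le x\le m$ and $0\le i<\ell$. Put $\alpha_g=\alpha_g(\ell)$. We say that a clause $C$ *fits* $g$ if $sk(C)=C_2(\alpha_g)$.

**Lemma 4** *The map $g\mapsto\alpha_g$ is injective on $\mathcal G_\ell$. Hence a clause fits at most one member of $\mathcal G_\ell$.*

**Proof** The trees $\tau_g(1),\ldots,\tau_g(m)$ occur in $\alpha_g$ at positions that do not depend on $g$, so $\alpha_g$ determines them. By induction, $\tau_g(v_i)$ has height $i$. Thus $\tau_g(0),\ldots,\tau_g(m)$ are distinct. Now $g_j(x)$ is the unique $y$ such that $\tau_g(y)$ is the $j$-th immediate subtree of $\tau_g(x)$. $\square$

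**Lemma 5** *Suppose $\varphi_e(\ell)=g\in\mathcal G_\ell$. Then $T_b$ implies all members of $E^-_a$ and all ground atoms $P(a,m,t)$. Moreover, every proof tree for $\mathit{All}(a,m)$ with hypotheses in $M_{T_b}\setminus E^-_a$ has skeleton $\alpha_g$.*

**Proof** For the first claim, derive $\mathit{Node}(a,v_0),\ldots,\mathit{Node}(a,v_m)$ in this order, then the $\mathit{All}$-atoms, and then use $C_2$.

For the second, note that all atoms in the tree are in $M_{T_b}$, and that no member of $E^-_a$ is a hypothesis. An occurrence of $\mathit{Node}(a,0)$ must be labelled $C_5$, since no atom $\mathit{Edge}(a,0,\ldots)$ is in $M_{T_b}$. An occurrence of $\mathit{Node}(a,x)$ with $1\le x\le m$ must be labelled $C_6$, and its $\mathit{Edge}$-child forces $(y_1,\ldots,y_d)=g(x)$. By induction along $v_0,\ldots,v_m$, the subtree at $\mathit{Node}(a,x)$ has skeleton $\tau_g(x)$.

Likewise, $\mathit{All}(a,0)$ must be labelled $C_3$, and $\mathit{All}(a,d(i+1))$ with $i<\ell$ must be labelled $C_4$, with $x=di$. So the subtree at $\mathit{All}(a,di)$ has skeleton $\alpha_g(i)$ for all $i\le\ell$. $\square$

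**Lemma 6** *Suppose $\varphi_e(\ell)=g\in\mathcal G_\ell$ and $wait(a,t)$ is false. Let $T_b\models T'$, where $T'$ implies $P(a,m,t)$ but no member of $E^-_a$. Then some clause of $T'$ fits $g$.*

**Proof** Put $G=P(a,m,t)$. A forward derivation of $G$ from $T'$ contains a ground instance, with head $G$, of some $C\in T'$. Its body atoms lie in

$$M_{T'}\setminus\{G\}\ \subseteq\ M_{T_b}\setminus(E^-_a\cup\{G\}).$$

By property 2, $G$ has a proof tree with skeleton $sk(C)$ and with hypotheses in this set. The root is not a hypothesis. It is not labelled $C_1$ either, because $\mathit{Wait}(a,t)\notin M_{T_b}$. So it is labelled $C_2$, and its child is $\mathit{All}(a,m)$. Lemma 5 gives $sk(C)=C_2(\alpha_g)$. $\square$

We use Kleene's recursion theorem in the following form [Rog67]: for every partial computable function $f$ of two arguments, there is an $e$ such that $\varphi_e(\ell)=f(e,\ell)$ for all $\ell$, where either both sides are defined or neither is.

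**Theorem 3 (Lower bound for specialization)** *Let $b\ge2$. Let $\mathcal A$ be an algorithm that solves every specialization problem for $T_b$ in which $E^-$ is a finite list and $E^+$ is given as the set of ground instances of one atom. For every $k\ge b+2$ there is such a problem, with at most $k$ negative examples and input size $O(k^3)$, for which the following hold.*

1. *The output of $\mathcal A$ has at least $2^{-O(k)}(k!)^\gamma$ clauses.*
2. *Some solution has fewer clauses than $T_b$ and is reached in $O(k)$ UDS-steps.*

*The constant in the input size depends on $\mathcal A$. The other constants depend only on $b$.*

**Proof** Let $E^+_a=\{P(a,m,t)\mid t\ge1\}$, the set of ground instances of $P(a,m,s(y))$. For $\ell\geq1$, compute $f(e,\ell)$ as follows.

> Run $\mathcal A$ on $E^+_a$ and $E^-_a$. If it returns a program $T'$, search for $sk(C)$ for each $C\in T'$. Return the first table in $\mathcal G_\ell$ that no clause of $T'$ fits. If there is no such table, return the first table in $\mathcal G_\ell$.

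The value is undefined if $\mathcal A$ returns no program or one of the searches does not halt. Choose $e$ by the recursion theorem, and let $\ell\ge1$.

We first check that $E^+_a$ and $E^-_a$ form a specialization problem. If $\varphi_e(\ell)$ is undefined, then $T_b$ implies $E^+_a$ through $C_1$. If it is defined, then it is a table, and $T_b$ implies $E^+_a$ by Lemma 5. In both cases the problem is solvable, by Theorem 1.

So $\mathcal A$ returns a solution $T'$. Since $T_b\models T'$, all searches halt, and $\varphi_e(\ell)$ is a table $g$. Take $t\geq1$ larger than the length of this computation. Then $wait(a,t)$ is false and $P(a,m,t)\in E^+_a$. By Lemma 6, some clause of $T'$ fits $g$. By the definition of $f$, this is possible only if every table is fitted by some clause of $T'$. Lemma 4 now gives

$$|T'|\ge|\mathcal G_\ell|=(m!)^d.$$

Given $k$, take $\ell=\lfloor(k-2)/b\rfloor$. Then $m=dk/b-O(1)$, and

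$$\log\,(m!)^d=dm\log m-O(m)=\gamma\,k\log k-O(k).$$

This proves the first claim. The index $e$ does not depend on $\ell$, so $a=O(k^2)$ and the input has size $O(k^3)$.

For the second claim, let $r$ be the top rule $P(a,m,t)\leftarrow \mathit{All}(a,m)$, with $t$ a variable and the body atom marked. Then $K_r$ is

$$P(a,m,t)\leftarrow \mathit{Edge}(a,1,g(1)),\ldots,\mathit{Edge}(a,m,g(m)),$$

and $U\cup\{K_r\}$ is a solution. Add $K_r$ by Proposition 1, and delete the $O(k)$ unwanted clauses. $\square$

The theorem assumes nothing about the running time of $\mathcal A$ or the operations it uses. It applies in particular to all algorithms for exact specialization. Thus Theorem 2 is optimal up to a factor $2^{O(k)}$ on inputs of size polynomial in $k$.

The examples can also be made to share one predicate. Write $P(z,x,t)$, $\mathit{All}(z,x)$ and $\mathit{Node}(z,x)$ as $S(0,z,x,t)$, $S(1,z,x,0)$ and $S(2,z,x,0)$. The proof is unchanged.

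## 6 There is no efficient UDS-strategy

If $E^+$ is finite, then $E^+$ itself is a solution. A UDS-strategy, however, has to reach its solution by UDS-steps.

**Definition 9** A *UDS-strategy* for $T$ is an algorithm that, given a specialization problem for $T$ with finite $E^+$ and $E^-$, outputs a list of UDS-steps leading from $T$ to a solution. It is *time-bounded* if its running time on these problems is bounded by a total computable function of the input size. $\diamond$

Every $T$ has a time-bounded strategy that meets the clause bound of Theorem 2. Run that algorithm, drop the tautologies, and search for UDS-steps that lead to the result. The search always halts, by [NW96, Theorem 4]. Again the exponent is optimal.

**Theorem 4** *Let $b\geq2$, and let $\mathcal A$ be a time-bounded UDS-strategy for $T_b$. For every $k\ge b+2$ there is a problem of size $O(k^3)$, with one positive and at most $k$ negative examples, on which $\mathcal A$ reaches a program with at least $2^{-O(k)}(k!)^\gamma$ clauses. This problem can be solved in $O(k)$ UDS-steps.*

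**Proof** Compute $f(e,\ell)$ by running $\mathcal A$ on $\{P(a,m,0)\}$ and $E^-_a$, for as long as its time bound allows. It is decidable whether the result is a legal list of UDS-steps starting from $T_b$. If it is, the final program $T'$ follows from $T_b$, and we choose a table from $T'$ as in Theorem 3. Otherwise we return the first table. So $f(e,\ell)$ is always a table.

Choose $e$ by the recursion theorem. By Lemma 5 the input is a specialization problem, so $\mathcal A$ does finish in time, and $T'$ is a solution. Since $wait(a,0)$ is false, Lemma 6 applies with $t=0$. The rest is as in Theorem 3. $\square$

One unfolding step can add many clauses, so a large program might still be described by a short list of steps. The next theorem excludes this for a slightly larger program. Its proof is in Appendix B.

**Theorem 5** *For each $b\geq2$ there is a program $T_b^+$ of width $b$ with the following property. For every time-bounded UDS-strategy for $T_b^+$ and every $k\ge2b+4$, there is a problem of size $O(k^3)$, with one positive and at most $k$ negative examples, on which the strategy uses at least $2^{-O(k)}(k!)^{\gamma/2}$ unfolding steps. This problem can be solved in $O(k)$ UDS-steps.*

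Together with Theorem 1, this gives:

**Corollary 1** *Every specialization problem for $T_2^+$ with finitely many examples is solved by a list of UDS-steps of polynomial size, but no UDS-strategy for $T_2^+$ runs in polynomial time.*

## 7 Relation with revision and forgetting

Removing an unwanted fact while keeping as much as possible was studied by Bain and Muggleton [BM91] and by Wrobel [Wro93]. Their operators use negation or explicit exceptions. Argamon-Engelson and Koppel [AK98] proved NP-hardness results for revisions that are confined to designated parts of a theory. We know of no earlier tight bound for the problem of Definition 1.

The conditions in that definition matter. Suppose we allow new predicates and drop the requirement $T\models T'$. Then we can rename all predicates of $T$, and derive each atom $\pi_w$ of Lemma 1 from its renamed copy. This takes only $O(n)$ clauses.

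Our bypasses use the familiar elimination of atoms by resolution, as in propositional Horn forgetting [DW13]. Forgetting can increase size exponentially [Lib20, Lemma 8]. In that lower bound, every admissible result is large. Theorem 1 shows that this cannot happen in our setting, where the program is fixed. Theorem 3 instead separates the smallest solution from the smallest one an algorithm can guarantee.

Two of our tools are classical. The use of the recursion theorem to prove gaps in program size goes back to Blum [Blu67]. Counting acyclic graphs by a spanning tree and pointers to earlier nodes is standard, for instance for compacted trees [GGKW20].

## 8 Future work

The programs $T_b$ use a function symbol and have undecidable least Herbrand models. Our lower bounds say nothing about function-free programs, or about the average case. Theorem 1 identifies extra information that makes the problem easy: a derivation of all negative examples that $T$ implies. It would be useful to know the cost when derivations are supplied for only some of them.

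We have determined the exponent for the number of clauses. For the number of unfolding steps, Theorem 5 gives the lower bound $\gamma/2$, and we do not know the exact value.

## 9 Conclusion

Over a finite language, finitely many negative examples can always be removed from a definite program without losing any other ground atom. For a fixed program, polynomially many UDS-steps suffice. Finding a small solution is much harder. For width $b\ge2$ and $k$ negative examples of polynomial total size, the best possible worst-case guarantee is $(k!)^{(b-1)^2/b}$ clauses, up to a factor $2^{O(k)}$. This holds for arbitrary algorithms when the positive examples may be infinite, and for time-bounded UDS-strategies with one positive example. Hence the completeness theorem of [NW96] cannot be complemented by a strategy that is efficient on all definite programs.

## A A proof of Proposition 1

**Proof** List $V(r)$ as $A_1\succ A_2\succ\cdots\succ A_q$, where $q\le k$. The rules are standardized apart, so $\sigma$ does not affect the variables of the $r(A_i)$. We define clauses $L_0,\ldots,L_q$, always keeping only one marked occurrence of each atom. Let $L_0=r\sigma$. Obtain $L_i$ from $L_{i-1}$ by replacing the marked occurrence of $A_i$ with the body of $r(A_i)$, including its marks.

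This occurrence exists, because $A_i$ is marked in $r$ or in some $r(A_j)$ with $j<i$. It is not introduced again, because the marked atoms of $r(A_j)$ precede $A_i$ for all $j\ge i$. Hence $L_q=K$.

The clause $L_0$ is subsumed by a clause of $T$, so one step adds it. Given $L_{i-1}$, unfold it upon $A_i$. Since $A_i\in E^-$, only clauses of $T$ have a head that unifies with it. So at most $|T|$ resolvents are added. As $A_i$ is ground, they have the same head as $L_{i-1}$.

One of them is the resolvent with the clause $C\in T$ underlying $r(A_i)$. Instantiating the remaining variables of $C$ as in $r(A_i)$ maps this resolvent into $L_i$. So a subsumption step adds $L_i$.

In total we use $2q+1$ steps and add $O(k)$ clauses. Each has $O(k)$ atoms, of size polynomial in $n$. $\square$

## B A proof of Theorem 5

**Proof** Let $T_b^+$ consist of $T_b$, copies of $C_3,\ldots,C_6$ with new predicates $\mathit{All}'$ and $\mathit{Node}'$ in place of $\mathit{All}$ and $\mathit{Node}$, and

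$$C_0=Q(z,x)\leftarrow \mathit{All}(z,x),\mathit{All}'(z,x).$$

The positive example is $G=Q(a,m)$. The set $E^-$ is the union of $E^-_a$ and its primed copy, so it has $2(b\ell+2)$ members.

Define proof trees and skeletons with respect to $T_b^+$, and let $\alpha'_g$ be the primed copy of $\alpha_g$. Lemma 5 holds for each of the two copies, with the same proof. Say that $C$ *half-fits* $g$ if $sk(C)=C_0(\beta,\beta')$ with $\beta=\alpha_g$ or $\beta'=\alpha'_g$. By Lemma 4, a clause half-fits at most two tables.

Compute $f(e,\ell)$ by running the strategy within its time bound. If it returns a legal list of steps, return the first table that no clause unfolded in this list half-fits. If there is no legal list or no such table, return the first table.

Choose $e$ by the recursion theorem, and let $g=\varphi_e(\ell)$. By Lemma 5 the input is a specialization problem, so the strategy returns a list that leads to a solution. We show that some unfolded clause half-fits $g$.

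Let $Y=M_{T_b^+}\setminus(E^-\cup\{G\})$. Call a clause *finished* if it has a ground instance with head $G$ and all body atoms in $Y$. The solution contains a finished clause, while $T_b^+$ does not. Consider the first step that adds one. It is not a subsumption step, because a clause that subsumes a finished clause is itself finished.

So the finished clause is a resolvent of an unfolded clause $C$ with a current clause $C'$. Its ground instance comes from ground instances

$$G\leftarrow X_1,B,X_2\quad\text{of }C,\qquad\qquad B\leftarrow X_3\quad\text{of }C',$$

where $X_1,X_2,X_3$ are lists of atoms in $Y$. Since $T_b^+\models C'$, we have $B\in M_{T_b^+}$. Since $C'$ is not finished, $B\ne G$.

By property 2 of skeletons, $G$ has a proof tree with skeleton $sk(C)$ and hypotheses in $Y\cup\{B\}$. Its root is not a hypothesis, so it is labelled $C_0$. The atom $B$ belongs to at most one of the two copies of $E^-_a$. Applying Lemma 5 to a copy that does not contain $B$ shows that $C$ half-fits $g$.

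By the definition of $f$, every table is therefore half-fitted by an unfolded clause. So there are at least $(m!)^d/2$ unfolding steps. With $\ell=\lfloor(k-4)/(2b)\rfloor$, this is at least $2^{-O(k)}(k!)^{\gamma/2}$, and the input has size $O(k^3)$.

Finally, let $r$ be the top rule $G\leftarrow \mathit{All}(a,m),\mathit{All}'(a,m)$, with both body atoms marked. The body of $K_r$ consists of $\mathit{Edge}$-atoms implied by $U$. So $U\cup\{K_r\}$ is a solution, and by Proposition 1 it is reached in $O(k)$ steps. $\square$
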